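# A Short Proof that Network Navigation with Online Delays is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traveler wants to cross a public transport network while an adversary with a limited budget announces delays at each stop. Depian, Kern, Röder, Terziadis and Wallinger proved that deciding whether the traveler can be sure to arrive is PSPACE-complete. We give a short, self-contained proof of their theorem. Our reduction has one vertex per clause and no evaluation phase, and its correctness follows from counting the delayed arcs.

**Keywords:** temporal graphs; online delays; PSPACE-completeness

## 1 Introduction

Passengers often learn that a train is late only on reaching the station it leaves from, and must then reconsider their route. Depian et al. [De23] describe this as a game. At each stop, an adversary may postpone some departures, subject to a budget for the whole journey, and the traveler then picks a connection. The problem Robust Connection Game asks whether the traveler can always reach the destination. The main theorem of [De23] is that it is PSPACE-complete.

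We give a simpler proof of this theorem. Membership in PSPACE follows from the usual search of the game tree (Section 3). Our contribution is the hardness proof (Section 4), which uses only unit delays and unit traversal times.

The idea is to let the budget evaluate a formula. We designate some vertices as *stations*. The first visit to a station forces the adversary to spend one delay, while further visits cost nothing. The budget is one less than the number of stations, so the traveler wins by making the adversary pay for all of them. Every clause is a station, and choosing a literal means traveling through the clauses that contain it.

**Related work.** The reduction in [De23] has two phases. In the first, variable gadgets record an assignment in delayed arcs, using separate vertices for every pair of a literal and a clause. A further gadget then uses up the remaining budget. In the second phase, the traveler crosses clause gadgets along the arcs delayed earlier, and one has to rule out that this phase is entered prematurely.

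We keep two ideas from that reduction. One is to force a delay by threatening to escape over a tight connection. The other is to encode a universal variable by a path that the adversary can close with one delay and that otherwise extracts one extra delay. We dispense with the literal–clause vertices, the budget-draining gadget, the clause gadgets and the entire second phase. For $n$ variables and $m$ clauses, our basic construction has $O(n+m)$ vertices instead of $\Theta(nm)$.

Two neighboring games are also PSPACE-complete. In that of Füchsle et al. [Fü22], delays are revealed after boarding and no vertex may be revisited. In that of Bellitto et al. [Be25], connections are canceled instead of delayed. Both reductions follow the choice of an assignment by a separate clause test.

Expressing satisfaction as "all clauses have been visited" is familiar from generalized reachability games [FH10] and from temporal exploration [Ar23]. Austin et al. [Au24] show that two-player exploration of temporal graphs is PSPACE-complete. Our proof uses none of these results. What it adds is that a delay budget by itself enforces such a visiting objective.

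## 2 Preliminaries

We use the model of [De23].

**Temporal graphs.** A *temporal graph* $G=(V,E)$ has arcs $e=(u,v,t(e),\lambda(e))$ with $u\ne v$. The *time label* $t(e)$ and the *traversal time* $\lambda(e)$ are positive integers. The arc departs from $u$ at time $t(e)$ and arrives at $v$ at time $t(e)+\lambda(e)$. *Delaying* it by $\delta$ adds $\delta$ to both times. Multi-arcs, that is, distinct arcs with the same tail and head, are permitted.

### 2.1 The Robust Connection Game

The traveler begins at a vertex $s$ at time $1$, with no arc delayed. A round that starts with the traveler at $u$ at time $t$ has two steps.

1. The adversary picks a possibly empty set of undelayed arcs that depart from $u$ at time $t$ or later, and delays them by $\delta$. Delays are permanent, and at most $x$ arcs may be delayed in the whole game.
2. The traveler takes an arc that now departs from $u$ at time $t$ or later. The next round starts at its head, at its arrival time.

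The traveler wins on reaching the vertex $z$, and loses if no arc is available before that.

> **Robust Connection Game (RCG)**
>
> *Input:* A temporal graph $G=(V,E)$, a start $s\in V$, a destination $z\in V$, and integers $1\le x\le |E|$ and $\delta\ge1$.
>
> *Question:* Can the traveler win against every adversary?

## 3 Solving Robust Connection Game in Polynomial Space

For completeness, we give the standard argument, which is also the one used in [De23].

**Lemma 3.1.** *RCG is in PSPACE.*

*Proof.* A state consists of the current vertex, the current time and the set of delayed arcs. States at $z$ are winning for the traveler. Any other state is winning exactly if every legal announcement admits a move to a winning state. We evaluate this condition recursively, trying announcements and moves one at a time. Each level of the recursion stores one state, one set of arcs and one arc. Every move strictly increases the time, and there are at most $2|E|$ possible arrival times. Hence the depth is $O(|E|)$ and the space is polynomial. ∎

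## 4 Robust Connection Game is PSPACE-hard

We reduce from the PSPACE-complete problem [SM73] of deciding whether a formula

$$\phi=Q_1y_1\cdots Q_ny_n\;(C_1\wedge\dots\wedge C_m)$$

is true, where $n\ge1$, each $Q_i$ is $\exists$ or $\forall$, and each clause $C_j$ is a disjunction of literals. We may assume that no clause contains both $y_i$ and $\neg y_i$, since such clauses can be deleted.

As usual, we view $\phi$ as a game in which the $Q_i$-player sets $y_i$ knowing the values of $y_1,\dots,y_{i-1}$. If $\phi$ is true, the $\exists$-player has a strategy that always satisfies all clauses. Otherwise, the $\forall$-player has a strategy that always falsifies some clause.

### 4.1 Construction of the graph $G$

The set of *stations* is

$$S=\{s_1,\dots,s_{n+1}\}\cup\{c_1,\dots,c_m\}\cup\{b_i : Q_i=\forall\}.$$

The remaining vertices are $w$, $z$, and a vertex $g_i$ for each universal variable $y_i$. All traversal times are $1$, and we set

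$$s=s_1,\qquad \delta=1,\qquad x=|S|-1.$$

**Routes.** For each literal $\ell\in\{y_i,\neg y_i\}$, we add a path $P(\ell)$ of new arcs, called a *route*. It starts at $s_i$, visits the stations $c_j$ with $\ell\in C_j$ in order of increasing $j$, and ends at $s_{i+1}$. If $y_i$ is universal, we insert $g_i$ and $b_i$ into $P(y_i)$, so that this route begins $s_i,g_i,b_i$. We call its first arc the *gate* of $y_i$. By our assumption on the clauses, $P(y_i)$ and $P(\neg y_i)$ share only their endpoints.

Number the route arcs $e_1,\dots,e_N$ by going through

$$P(y_1),\,P(\neg y_1),\,\dots,\,P(y_n),\,P(\neg y_n)$$

in this order, each from start to end. The time label of $e_k$ is $2k+1$ if $e_k$ is a gate, and $2k$ otherwise.

**Exits.** Let $T=2N+2$. Every station has an arc to $w$ with label $T$, called its *exit*. One more arc leads from $w$ to $z$ and has label $T+1$.

This completes the construction. It takes polynomial time, and $1\le x\le|E|$ because there are $|S|\ge2$ exits. Figure 1 shows an example.

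$$
\begin{aligned}
P(y_1):&\quad s_1\xrightarrow{\,3\text{ (gate)}\,}g_1\xrightarrow{\,4\,}b_1\xrightarrow{\,6\,}c_1\xrightarrow{\,8\,}s_2\\
P(\neg y_1):&\quad s_1\xrightarrow{\,10\,}c_2\xrightarrow{\,12\,}s_2\\
P(y_2):&\quad s_2\xrightarrow{\,14\,}c_1\xrightarrow{\,16\,}s_3\\
P(\neg y_2):&\quad s_2\xrightarrow{\,18\,}c_2\xrightarrow{\,20\,}s_3
\end{aligned}
$$

*Fig. 1: The routes for $\forall y_1\exists y_2\,(y_1\vee y_2)\wedge(\neg y_1\vee\neg y_2)$. Equal names denote the same vertex. The six stations have exits at time 22, the arc from $w$ to $z$ departs at time 23, and the budget is 5.*

**Observation 4.1.** *Whichever arcs are delayed, the following hold.*

*(a) The traveler uses route arcs in order of increasing index, and uses none after an exit.*

*(b) Unless $e_k$ is a delayed gate, it arrives no later than the departure of any exit or any route arc of larger index.*

*Proof.* The arc $e_k$ departs at time $2k+2$ if it is a delayed gate, and at time $2k$ or $2k+1$ otherwise. So it arrives at time $2k+1$ or later, whereas route arcs of smaller index depart by time $2k$. As no route arc leaves $w$, this gives (a). In (b), the arrival time is at most $2k+2\le T$. ∎

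### 4.2 Proving PSPACE-completeness

Both directions use the same count. We *charge* a delayed exit to the station it leaves, and a delayed gate of $y_i$ to the station $b_i$. Since $x=|S|-1$, the budget does not suffice to charge every station.

**Lemma 4.2.** *If $\phi$ is true, then the traveler has a winning strategy.*

*Proof.* If the exit of the current station is undelayed after the adversary's announcement, the traveler takes it. They reach $w$ at time $T+1$ and continue to $z$, whether or not the last arc is delayed.

Until this happens, the traveler follows routes. At $s_i$ with $i\le n$, after the announcement, they give $y_i$ a value and follow the route of the true literal to $s_{i+1}$. An existential variable is set by the winning strategy of the $\exists$-player. A universal variable is set to false if its gate is delayed, and to true otherwise. The traveler thus never takes a delayed gate. Since they start before any arc departs, Observation 4.1(b) shows that all these moves are possible.

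Suppose the traveler never takes an exit. Then they reach $s_{n+1}$, and after the announcement there, every visited station has been charged for its exit. This includes every $s_i$. It includes every $c_j$, because the chosen assignment satisfies $C_j$. Each $b_i$ is charged as well, since either it was visited or the gate of $y_i$ was delayed. So at least $|S|>x$ arcs are delayed, a contradiction. ∎

**Lemma 4.3.** *If $\phi$ is false, then the traveler has no winning strategy.*

*Proof.* Let $\sigma$ be a winning strategy of the $\forall$-player, defined for all values of the preceding variables. The adversary regards $y_k$ as true if the traveler has used the first arc of $P(y_k)$, and as false otherwise. The adversary makes only the following delays.

- On the first visit to a station, delay its exit.
- On the first visit to $s_i$ with $y_i$ universal, also delay the gate of $y_i$ if $\sigma$ answers the current values of $y_1,\dots,y_{i-1}$ with false.

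No gate ends at a station, so by Observation 4.1(b) these arcs have not yet departed. Against this strategy, the traveler can reach $w$ only at time $T+2$, too late for the arc to $z$.

It remains to check the budget. We let the adversary follow the strategy regardless of cost, and show that every play has at most $|S|-1$ delays.

*No station is charged twice.* Only a station $b_i$ could be, once for its exit and once for the gate $e_k$ of $y_i$. The only way to $b_i$ is $e_k$ followed by $e_{k+1}$. If the gate is delayed, it arrives at time $2k+3$, after $e_{k+1}$ has departed at time $2k+2$. Then $b_i$ is never visited, so its exit is never delayed.

*Some station is not charged.* Suppose all are. Then the traveler visits all of $s_1,\dots,s_{n+1}$. By Observation 4.1(a), they do so once each and in this order, and between $s_i$ and $s_{i+1}$ they use only arcs of $P(y_i)$ and $P(\neg y_i)$. These two routes share only their endpoints, so the traveler follows exactly one of them. The chosen routes define an assignment, which agrees with the values that the adversary passed to $\sigma$.

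This assignment obeys $\sigma$. If $\sigma$ sets $y_i$ to false, the gate is delayed and $b_i$ is never visited, so the traveler followed $P(\neg y_i)$. If $\sigma$ sets $y_i$ to true, the gate is not delayed, so $b_i$ was charged for its exit and the traveler followed $P(y_i)$.

Hence the assignment falsifies some clause $C_j$, and $c_j$ lies on none of the chosen routes. No station can be reached from $s_{n+1}$, so $c_j$ is never visited and never charged, a contradiction.

Every delay is charged to a station, so there are at most $|S|-1=x$ delays. ∎

**Theorem 4.4.** *Robust Connection Game is PSPACE-complete, even if $\delta=1$, all traversal times are $1$, and there are no multi-arcs.*

*Proof.* Lemma 3.1 gives membership, and Lemmas 4.2 and 4.3 give hardness. To avoid multi-arcs, subdivide every route arc that ends at some $c_j$ or $s_i$ before numbering the arcs. The new vertices are not stations, and the proofs above apply unchanged. ∎

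## 5 Conclusion

The hardness of Robust Connection Game can be traced to the fact that the adversary pays for a delayed arc once, however often the traveler returns to its tail. This lets the budget count distinct visited vertices, which is enough to evaluate a formula. Our budget grows with the formula, so the reduction does not address the question of [De23] whether the problem is fixed-parameter tractable with respect to $x$.

## References

[Ar23] Arrighi, E.; Fomin, F. V.; Golovach, P.; Wolf, P.: Kernelizing Temporal Exploration Problems. arXiv:2302.10110, 2023.

[Au24] Austin, P.; Mazzocchi, N.; Bose, S.; Totzke, P.: Temporal Explorability Games. arXiv:2412.16328, 2024.

[Be25] Bellitto, T.; Cohen, J.; Escoffier, B.; Nguyen, M.-H.; Rabie, M.: Canadian Traveller Problems in Temporal Graphs. In: WG 2025. arXiv:2407.16491.

[De23] Depian, T.; Kern, C.; Röder, S.; Terziadis, S.; Wallinger, M.: Network Navigation with Online Delays is PSPACE-complete. In: SKILL 2023. arXiv:2308.12265.

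[FH10] Fijalkow, N.; Horn, F.: The Surprizing Complexity of Generalized Reachability Games. arXiv:1010.2420, 2010.

[Fü22] Füchsle, E.; Molter, H.; Niedermeier, R.; Renken, M.: Temporal Connectivity: Coping with Foreseen and Unforeseen Delays. In: SAND 2022, LIPIcs 221, pp. 17:1–17:17. arXiv:2201.05011.

[SM73] Stockmeyer, L. J.; Meyer, A. R.: Word Problems Requiring Exponential Time. In: STOC 1973, pp. 1–9.
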